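# A Locality Principle for Every Grammar whose Monadic Logic is Context-Free

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model checking against context-free specifications relies on language families that behave like the regular one. Operator precedence languages are such a family, and they obey a *locality principle*: a piece of a syntax tree can be built by looking only at its surroundings. We show that a principle of this kind is necessary. Take any context-free grammar, possibly ambiguous. Close the languages of *all* its nonterminals, together with the regular languages, under Boolean operations, concatenation, and the addition and hiding of atomic propositions. We prove that the resulting family contains only context-free languages if and only if it is the family of tree-regular languages over one regular and *local* assignment of syntax trees to finite words. In that case all its languages are unambiguous and recognizable in linear time, and every temporal logic with finitely many operators definable in it has automata of exponential size. This identifies the largest class of languages generated by grammars with these closure properties. It contains the operator precedence languages, and also languages that are not deterministic.

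## 1 Introduction

The automata-theoretic approach to verification goes back to Büchi's correspondence between finite automata and monadic second-order logic (MSO) [2]. It works because each construct of the logic is matched by an operation that preserves regularity. Connectives correspond to Boolean operations, quantifiers to the hiding of propositions, and statements about a portion of the word to concatenation.

Context-free languages (CFLs) lack Boolean closure, so specifications of recursive programs must come from a subfamily. Parenthesis languages [16] recovered Boolean operations by writing the syntax tree into the word. Visibly pushdown languages [1] added concatenation and star. Height-deterministic [17] and synchronized [3] families obtain Boolean closure from a much freer choice of parser, but in general they lose concatenation.

Floyd's operator precedence languages (OPLs) [10] strictly contain the visibly pushdown ones. They are closed under Boolean operations, concatenation, star, prefixes and suffixes [8], and they have an MSO characterization [15]. Chiari, Mandrioli and Pradella built on them the temporal logic OPTL [4], and later the first-order complete logic POTL [5]. In [4] they single out the *locality principle* of OPLs: the subtree above a factor is determined by that factor and the two letters around it. Locally chain-parsable languages [7] and higher-order OPLs [9] refine this idea. However, Henzinger et al. [14] observe that the former, and the latter at any fixed order, are not closed under concatenation, and they describe OPLs as the largest known class with all the desired properties.

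Two questions arise. How far beyond OPLs can this approach to model checking go? And is it an accident that a family designed for local parsing has the closure properties needed by logic?

We answer both questions for finite words. To a context-free grammar $G$ we associate the logic $\mathrm{MSO}(G)$, which has for each nonterminal $A$ a predicate stating that a factor derives from $A$. These predicates play the role that the chain relation has in OPTL. Our main result, Theorem 4.5, says that $\mathrm{MSO}(G)$ defines only CFLs exactly when it is the logic of a regular assignment of syntax trees with the following property, for some $k$:

> A phrase that is strictly enclosed in $k$ strictly nested phrases is a phrase wherever the outermost of them occurs.

We assume neither determinism nor unambiguity, and no syntax trees are given in advance. The hypothesis does concern all nonterminals of $G$, and we show that the start symbol alone would not suffice.

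The proof measures the table of the Cocke–Younger–Kasami algorithm by ranks over the two-element field, as in the rank-width of Oum and Seymour [18]. From Courcelle and Oum [6] we take the idea that MSO with parity can speak about binary matroids. We combine it with Tutte's linking theorem [22] and with the classical fact that crossing dependencies are not context-free; see [20] for a recent study of crossings between two pushdown automata.

Section 2 gives the background. In Section 3 we define locally structured languages, show that they include OPLs and a language that is not deterministic, and prove their closure properties. Section 4 proves the converse, which is the main result. Section 5 derives parsing and model checking procedures, and Section 6 concludes.

## 2 Closed Families, Grammars and Syntax Trees

We assume familiarity with context-free grammars and finite tree automata [12]. We use three standard facts: MSO on finite trees defines, effectively, the regular tree languages [21]; the yield of a regular tree language is context-free; and linear tree transductions preserve regularity.

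All languages consist of finite nonempty words. A word $w=a_1\cdots a_n$ has *positions* $1,\dots,n$ and *gaps* $0,\dots,n$. Gap $z$ follows position $z$, and it is *inner* if $0<z<n$. The *interval* $(x,y]$ is the set $\{x+1,\dots,y\}$, and $w(x,y]$ is the corresponding factor. We write $I<J$ if all positions of $I$ precede all positions of $J$.

As in [4], a letter consists of a structural label from a fixed alphabet $\Sigma$ and some further information, such as a set of atomic propositions. So we consider all alphabets $\Sigma\times B$ with $B$ finite, including $\Sigma$ itself. Every word has an *underlying word* in $\Sigma^+$. A *relabeling* is a letter-to-letter map $\Sigma\times B\to\Sigma\times B'$ that preserves the first component.

**Definition 2.1.** A family of languages over the alphabets $\Sigma\times B$ is *closed* if it contains the regular languages and is closed under union, complement, concatenation, and images and inverse images under relabelings.

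Let $G$ be a context-free grammar over $\Sigma$ with set of nonterminals $V$. Put $\nu=|V|$, and let $L_A$ be the set of nonempty words derived from $A\in V$. We take $G$ in Chomsky normal form. This loses nothing, because the conversion only adds nonterminals whose languages are finite unions of products of letters and old languages $L_A$.

**Definition 2.2.** $\mathrm{MSO}(G)$ is MSO on words, with order and letter predicates, extended with a predicate $A(i,j)$ for each $A\in V$. It holds iff $i\le j$ and the underlying word of $a_i\cdots a_j$ is in $L_A$. We also write $\mathrm{MSO}(G)$ for the family of languages defined by this logic.

The family $\mathrm{MSO}(G)$ is the least closed family containing every $L_A$. It is closed because formulas can be relativized to factors. It is the least one by Büchi's induction, with free variables coded in $B$: the language of $A(i,j)$ is obtained by marking the two ends of the words of $L_A$ and concatenating with regular languages.

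A *parse* of $w$ is a full binary ordered tree whose leaves spell $w$. Its *phrases* are the intervals below its nodes. Its internal nodes correspond bijectively to the inner gaps at which they split. Hence MSO on the tree can be translated into MSO on the word with a predicate for phrases.

**Definition 2.3.** A *structure* $T$ assigns a parse $T(w)$ to every $w\in\Sigma^+$. A word over $\Sigma\times B$ is parsed like its underlying word. The structure is *regular* if $\{T(w)\mid w\in\Sigma^+\}$ is a regular tree language. The family $\mathcal F(T)$ consists of the languages $\{w\mid T(w)\text{ is accepted by }\mathcal A\}$, where $\mathcal A$ ranges over tree automata.

The family $\mathcal F(T)$ contains the regular languages and is closed under Boolean operations and under relabelings in both directions. If $T$ is regular, its members are unambiguous CFLs, and inclusion between them is decidable. Closure under concatenation may fail, because the parse of a factor need not resemble the parse of the whole word.

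**Tables.** A *table* on $w$ has a bit in row $i$ and column $(j,A)$, for all positions $i<j$ and all $A$ in a fixed finite set $V$. For $I<J$, let $r(I,J)$ be the rank over $\mathrm{GF}(2)$ of the block $I\times(J\times V)$. Empty blocks have rank $0$. The function $r$ is monotone and subadditive in each argument. One position contributes at most $1$ to it as a row, and at most $|V|$ as a set of columns. For $N=(y,z]$ put
$$\mathrm{cut}(N)=r((0,y],N)+r(N,(z,n]).$$
The *width* of a parse is the largest cut of its phrases.

Unless another table is named, we use the table of the predicates $A(i,j)$ of $G$. For this table, $r(I,J)$ depends only on the factor spanned by $I\cup J$ and on the places of $I$ and $J$ in it.

The next lemma is the usual encoding of a decomposition of bounded rank.

**Lemma 2.4.** For every $b$ and $V$ there are MSO formulas on trees, with set parameters, such that the following holds. If a parse has width at most $b$ for a table, then the formulas define that table on the parse for some value of the parameters.

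*Proof.* Let $N$ be a phrase. The rows of $N$, restricted to the columns right of $N$, take at most $2^b$ values. The columns of $N$, restricted to the rows left of $N$, also take at most $2^b$ values. Number these classes of rows and columns.

The class of a row or column at a node determines its class at the parent. If $i$ lies in the left child of a node and $j$ in its right child, the bit at $(i,(j,A))$ is determined by the two classes at the children. Let the parameters store these finite maps at each internal node, and the classes at each leaf. A bit is then recovered by following the paths from $i$ and $j$ to their lowest common ancestor, which MSO can do. ∎

Call a structure *definable* if its phrases are defined by a formula of $\mathrm{MSO}(G)$.

**Lemma 2.5.**

(a) Given $b$ and a sentence $\varphi$ of $\mathrm{MSO}(G)$, one can build a tree automaton that accepts only parses of models of $\varphi$, and accepts all such parses of width at most $b$.

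(b) If $T$ is definable and has bounded width, then $T$ is regular and $\mathcal F(T)=\mathrm{MSO}(G)$.

*Proof.* On a tree, guess a table by Lemma 2.4, and let $A(i,i)$ hold iff $A\to a_i$ is a rule. Check that, for $i<j$, $A(i,j)$ holds iff $A'(i,k)$ and $A''(k+1,j)$ hold for some $k$ and some rule $A\to A'A''$. The table of $G$ is the only solution of this recurrence. Evaluating $\varphi$ on it proves (a).

For (b), a tree equals $T(w)$ iff some guess passes the check and the phrases of the tree are those given by the defining formula. So $T$ is regular. Part (a) gives $\mathrm{MSO}(G)\subseteq\mathcal F(T)$, and definability gives the other inclusion. ∎

## 3 Locally Structured Languages

An operator precedence parser recognizes a phrase by looking at one letter on each side. We keep this idea, but measure the context in enclosing phrases. The context may therefore be arbitrarily long.

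### 3.1 Definition and Examples

Write $(p,q]\Subset(p',q']$ if $p'<p$ and $q<q'$. A *ladder of height $m$* is a sequence of nonempty intervals $P_1\Subset\dots\Subset P_m$, called its *rungs*.

**Definition 3.1.** A structure $T$ is *local of order $k$* if the following holds whenever $P_0\Subset\dots\Subset P_k$ are phrases of $T(w)$: in every word $w'$, and at every occurrence in $w'$ of the factor spanned by $P_k$, the copy of $P_0$ is a phrase of $T(w')$. A language is *locally structured* if it belongs to $\mathcal F(T)$ for a regular structure $T$ that is local of some order.

Examples are conveniently built as follows. Suppose that each word has a family of *basic* intervals, any two of them nested or disjoint. Suppose also that, if $E$ is basic and $X\Subset E$, then $X$ is basic iff its copy is basic at any other occurrence of the factor of $E$. Add the whole word and the single positions to obtain an unranked tree, and turn each node into a right comb.

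The resulting structure is local of order $3$. Indeed, every phrase $P$ has the same right end as the least node $\widehat P$ of the unranked tree that contains it. For phrases $P_0\Subset\dots\Subset P_3$ this gives
$$\widehat P_0\subseteq P_1\Subset P_2\subseteq\widehat P_2\subsetneq P_3 .$$
So $\widehat P_2$ is basic, and the factor of $P_3$ determines the subtree at $\widehat P_0$.

**Operator precedence.** Complete a precedence matrix arbitrarily, and let the basic intervals be the bodies of chains. Being a chain body depends only on the body and its two neighbors, so the construction applies. The chain trees of the words of an OPL over that matrix form a regular tree language [15, 19]. Hence every OPL is locally structured.

**Beyond determinism.** In the next language each $\mathbf b$ closes a pending $\mathbf a$, unless a later $\mathbf d$ revives the block of $\mathbf c$'s before it:
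$$L=\{\mathbf a^n(\mathbf c^*\mathbf b)^m\mid 1\le m\le n\}\ \cup\ \bigcup_{t\ge1}\mathbf a^+(\mathbf c^*\mathbf b)^*\,\mathbf c^t\,\mathbf b\,\mathbf c^*\,\mathbf d^t .$$

**Proposition 3.2.** $L$ is locally structured, and it is not a deterministic CFL.

*Proof.* Use two kinds of basic intervals, for $i\ge1$: the occurrences of $\mathbf c^i\mathbf b\mathbf c^*\mathbf d^i$, and those occurrences of $\mathbf a^i(\mathbf c^*\mathbf b)^i$ that are followed by a word of $\mathbf c^*\mathbf b$.

Overlapping intervals of one kind have the same center, so they are nested. Intervals of different kinds are disjoint, as one sees from what follows their $\mathbf b$'s. If an occurrence of $\mathbf a^i(\mathbf c^*\mathbf b)^i$ lies strictly inside a basic interval, then $\mathbf c^*\mathbf b$ follows it within that interval. So the construction above gives a local structure $T$.

This structure is regular. MSO can guess the basic nodes and check that they are exactly the innermost basic intervals and the admissible one-step extensions of basic nodes. Moreover, $L\in\mathcal F(T)$:

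- A word of $\mathbf a^+(\mathbf c^*\mathbf b)^+$ is in $L$ iff it has only one $\mathbf b$, or a basic interval preceded by $\mathbf a$ ends at its second last $\mathbf b$.
- A word of $\mathbf a^+(\mathbf c^*\mathbf b)^+\mathbf c^*\mathbf d^+$ is in $L$ iff it has a basic suffix not preceded by $\mathbf c$.

Now suppose that a deterministic pushdown automaton accepts $L$ by final state. We may assume that it reads every input completely. Say that a configuration *remembers* $t\ge1$ if $\mathbf d^t$ is the only word of $\mathbf d^+$ accepted from it. Every configuration reached on a word of $\mathbf a^+(\mathbf c^*\mathbf b)^*\mathbf c^t\mathbf b\mathbf c^*$ remembers $t$.

In the run on $\mathbf a^n\mathbf c^\omega$, let $\gamma_n$ be a configuration of least stack height $h_n$ after $\mathbf a^n$ has been read. Say that it is reached on $\mathbf a^n\mathbf c^{e_n}$. Only finitely many numbers are remembered by configurations of height at most $h_n$. So, for large $t$, the run from $\gamma_n$ on a word of $(\mathbf c^t\mathbf b)^+$ never goes below height $h_n$. Before the first $\mathbf b$ this follows from the choice of $\gamma_n$, and afterwards every configuration remembers a large number.

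The verdict of such a run therefore depends only on the state and the top symbol of $\gamma_n$. Choose $n<n'$ for which these agree. For large $t$ the automaton gives the same verdict on $\mathbf a^n\mathbf c^{e_n}(\mathbf c^t\mathbf b)^{n'}\notin L$ and on $\mathbf a^{n'}\mathbf c^{e_{n'}}(\mathbf c^t\mathbf b)^{n'}\in L$, a contradiction. ∎

In particular, $L$ is not an OPL of any order in the sense of [9], since those languages are deterministic.

### 3.2 Closure Properties

Closure follows from a weaker form of locality, which we will also need in Section 4. An interval *splits* a ladder if it contains the first positions of all rungs and none of their last positions, or conversely. A ladder in $w$ is *virtual* if the factor of its outermost rung has an occurrence, in some word $w'$, at which all the rungs are phrases of $T(w')$. We call $T$ *stable* if, for some $s$, no phrase of any $T(w)$ splits a virtual ladder of height $s$ in $w$.

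A local structure of order $k$ is stable with $s=k+2$. Indeed, the innermost rung $P_1$ of such a virtual ladder is a phrase. An interval that splits the ladder meets $P_1$, but neither contains it nor is contained in it, so it is not a phrase.

Let $\mathrm{Fact}(K)$ be the set of nonempty factors of the words of $K$.

**Theorem 3.3.** Let $T$ be regular and stable, for instance regular and local. Then $\mathcal F(T)$ is a closed family, and it is also closed under $K\mapsto K^+$ and $K\mapsto\mathrm{Fact}(K)$. Every $K\in\mathcal F(T)$ has a grammar all of whose nonterminal languages are in $\mathcal F(T)$.

*Proof.* Let $K\in\mathcal F(T)$, so that $T(K)=\{T(v)\mid v\in K\}$ is a regular tree language. Describe a parse by the table that has a $1$ at $(i,j)$ iff $(i-1,j]$ is a phrase.

Suppose that one of the two ranks in $\mathrm{cut}(N)$ is at least $m$ for such a table. Then that block has $m$ ones in distinct rows and columns. The corresponding phrases all straddle the same end of $N$, and they have distinct first and last positions. So they form a ladder of height $m$ that is split by $N$.

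*Concatenation and iteration.* Let $v$ be a factor of $w$, and place the table of $T(v)$ at its occurrence. Its ladders are virtual in $w$, so $T(w)$ has width at most $2s$ for this table. By Lemma 2.4, MSO on $T(w)$ can guess the table and check that it describes a parse of the factor that lies in $T(K)$. Thus the predicate $a_i\cdots a_j\in K$ is MSO-definable on $T(w)$. Concatenation and iteration are then definable by guessing the cutting points.

*Factors.* Restrict a parse to an interval $I$ by intersecting its phrases with $I$. The restrictions of the trees of $T(K)$ form a regular tree language $\mathcal R$, because pruning is a linear transduction. A word $v$ is in $\mathrm{Fact}(K)$ iff it has a parse in $\mathcal R$.

In a ladder of such a parse, all rungs but the outermost are phrases of the unrestricted tree, so they form a virtual ladder in $v$. Hence $T(v)$ has width at most $2s$ for the table of that parse. Again MSO can guess and check it.

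*Grammars.* Take a deterministic automaton for $T(K)$ without useless states, and use its states as nonterminals. Add a start symbol for $K$. For a state $q$, let $K_q\in\mathcal F(T)$ consist of the words of $K$ with two distinct marks, placed on the first and the last position of one phrase in state $q$. Keep the words of $\mathrm{Fact}(K_q)$ that begin with the first mark and end with the second, and erase the marks. The result is $L_q$. ∎

Definition 3.1 is symmetric, so the reversal of a locally structured language is locally structured too.

## 4 Relationship with Closed Families of Context-Free Languages

We now prove the converse of Theorem 3.3. In Sections 4.1–4.3 we fix a grammar $G$ and **assume that every language of $\mathrm{MSO}(G)$ is context-free**. We first find intervals of small cut. We then arrange them in a stable structure, and finally make that structure local.

### 4.1 Intervals of Small Cut

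Let $E$ be a finite indexed family of vectors. For $S\subseteq E$ put $\lambda(S)=\mathrm{rk}(S)+\mathrm{rk}(E\setminus S)-\mathrm{rk}(E)$. For disjoint $X,Y\subseteq E$ put
$$\kappa(X,Y)=\min\{\lambda(S)\mid X\subseteq S\subseteq E\setminus Y\}.$$
The function $\kappa$ is symmetric and monotone. *Tutte's linking theorem* [22] states that there is $C\subseteq E\setminus(X\cup Y)$ such that, modulo the span of $C$, the spans of $X$ and $Y$ intersect in a space of dimension $\kappa(X,Y)$.

Call $X',Y'\subseteq E$ *twins* if, modulo the span of some subset of $E$, they are two bases of the same space. Twins have the same size. We need the following consequence of Tutte's theorem (compare [13]): *$X$ and $Y$ contain twins of size $\kappa(X,Y)$.*

To see this, let $U$ and $U'$ be the spans of $X$ and $Y$ modulo $C$. Choose $X_0\subseteq X$ and $Y_0\subseteq Y$ that are bases of $U$ and of $U'$ modulo $U\cap U'$. Then $U+U'=(U\cap U')\oplus\langle X_0\rangle\oplus\langle Y_0\rangle$. So, modulo $C\cup X_0\cup Y_0$, the sets $X$ and $Y$ span the same space of dimension $\kappa(X,Y)$, and each contains a basis of it.

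**Lemma 4.1.** There is a constant $c$ with the following property. If $I<H<J$ are adjacent nonempty intervals of a word and $r(I,J)>c$, then there is an interval $N$ with $H\subseteq N\subseteq I\cup H\cup J$ and $\mathrm{cut}(N)\le c$.

*Proof.* **The vectors.** For a word of length $n$, let $e_1,\dots,e_n$ be the standard basis of $\mathrm{GF}(2)^n$, and put $e_{n+1}=0$. Let $E$ consist of $e_1,\dots,e_n$ and the vectors
$$f_{j,A}=e_j+e_{j+1}+\sum_{i<j,\ A(i,j)}e_i\qquad(1\le j\le n,\ A\in V).$$
For a set $I$ of positions, $E_I$ consists of the $e_j$ and $f_{j,A}$ with $j\in I$.

Let $M$ be the matrix with columns $f_{j,A}$, and identify row $i$ with $e_i$. Since the $e_i$ form a basis,
$$\lambda(S)=\mathrm{rk}\,M[\text{rows in }S,\ \text{columns not in }S]+\mathrm{rk}\,M[\text{rows not in }S,\ \text{columns in }S].\tag{1}$$
In particular, $\kappa(E_I,E_J)\ge r(I,J)$ whenever $I<J$.

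**Crossings are bounded.** A subset of $E$ is a tuple of sets of positions. Each coordinate of its sum is the parity of a definable set, and MSO can compute parities along the order. So being twins is expressible in $\mathrm{MSO}(G)$.

Consider the words in which four sets $X_1,\dots,X_4\subseteq E$ are marked, such that $X_1,X_3$ are twins and $X_2,X_4$ are twins. By assumption they form a CFL. Apply the homomorphism that replaces each position by the list of its marks, one digit for each mark, and intersect with $4^*1^*2^*3^*4^*$. We obtain a CFL all of whose words have the form
$$4^{m'}\,1^k\,2^m\,3^k\,4^{m-m'}.$$
Let $\ell$ be its pumping constant. If $k,m\ge\ell$, then a factor of length at most $\ell$ contains neither both $1$ and $3$ nor both $2$ and $4$. Pumping would therefore break one of the two equalities. Hence $\min(k,m)<\ell$.

Now let $I<H<J$ be adjacent, and let $O$ be the set of all other positions. Taking twins in $E_I,E_J$ and in $E_H,E_O$, we get
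$$\min\big(\kappa(E_I,E_J),\ \kappa(E_H,E_O)\big)<\ell .\tag{2}$$
By monotonicity, any intervals $I_1<I_2<I_3<I_4$ then satisfy
$$\min\big(r(I_1,I_3),\ r(I_2,I_4)\big)<\ell .\tag{3}$$

**A separator with few pieces.** Assume $r(I,J)\ge\ell$. By (2) there is $S$ with $E_H\subseteq S\subseteq E\setminus E_O$ and $\lambda(S)<\ell$. Call $S$ and $E\setminus S$ the two *sides*.

Fix $A$. Fewer than $\ell$ indices $j<n$ have $f_{j,A}$ and $e_{j+1}$ on different sides. Indeed, the rows $j+1$ and the columns $(j,A)$ form triangular submatrices with unit diagonal in the two blocks of (1). The same argument applies to the rows $j$ and the columns $(j,A)$, for $j$ of a fixed parity. So fewer than $2\ell$ indices $j$ have $f_{j,A}$ and $e_j$ on different sides.

Put position $j$ on the side of $e_j$. By the two bounds, the side changes fewer than $3\ell$ times along the word. So the word is divided into at most $3\ell$ maximal one-sided intervals, which we call *pieces*. Fewer than $2\ell\nu$ columns are on a different side from their position. By (1), pieces $J_1<J_2$ on different sides therefore satisfy $r(J_1,J_2)<h$, where $h=\ell+2\ell\nu$.

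**From the separator to an interval.** Join two pieces $J_1<J_2$ by an edge if $r(J_1,J_2)\ge h$. Joined pieces are on the same side, and by (3) no two edges cross. Let $\Gamma$ be the connected component of the piece containing $H$, and let $N$ be the least interval containing all pieces of $\Gamma$. These pieces avoid $O$, so $H\subseteq N\subseteq I\cup H\cup J$.

Suppose that an edge joins a piece $J_1\subseteq N$ to a piece outside $N$. Then $J_1\notin\Gamma$, so $\Gamma$ has pieces both before and after $J_1$. Some edge of $\Gamma$ passes over $J_1$, and it crosses the given edge, which is impossible. By subadditivity, $\mathrm{cut}(N)\le 9\ell^2h$. Take $c=9\ell^2h$. ∎

### 4.2 A Stable Structure

We parse a word by deleting its inner gaps one at a time. Each deletion merges the two adjacent phrases. The order of deletions plays the role of precedence.

Let $\tau$ give each inner gap $z$ a *time*, with $z<\tau(z)\le n$. Delete the gaps by increasing time, breaking ties from right to left, and call the resulting parse $\Pi(\tau)$. It is a Cartesian tree [23]. An interval $(y,z]$ is a phrase of $\Pi(\tau)$ iff every gap $g$ with $y<g<z$ satisfies
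$$\tau(g)\le\tau(y)\ \text{ (if }y>0)\qquad\text{and}\qquad\tau(g)<\tau(z)\ \text{ (if }z<n).\tag{4}$$

Define the *depth* of $z$ at time $j$ as $d(z,j)=r((0,z],(z,j])$. For $s\ge1$, let $\tau_s(z)$ be the least $j$ with $d(z,j)\ge s$, or $n$ if there is none. Put
$$R=c+1,\qquad R'=2c+1,\qquad W=2(R'+\nu)+c+2 .$$

**Lemma 4.2.** If $\tau_R\le\tau\le\tau_{R'}$, then $\Pi(\tau)$ has width at most $W$.

*Proof.* Let $N=(y,z]$ be a phrase. If $|N|\le2$, its cut is at most $2\nu+2$. Otherwise let $j$ be the largest time of a gap strictly between $y$ and $z$. Then $j\ge\tau(z-1)\ge z$.

Every inner gap $g$ has $d(g,\tau(g))\le R'+\nu$, because $\tau\le\tau_{R'}$. If $y>0$, then (4) gives $z\le\tau(y)$, so $r((0,y],N)\le R'+\nu$. If $z=n$ we are done. Otherwise (4) gives $j<\tau(z)\le n$, so $r(N,(z,j])\le R'+\nu$.

It remains to show that $r(N,(j,n])\le c+2$. If not, Lemma 4.1 applies to $(y+1,z-1]$, $(z-1,j]$ and $(j,n]$. It gives an interval $(a,b]$ of cut at most $c$, with $y<a<z$ and $b\ge j$. Thus $d(a,j)\le c<R$. But $\tau_R(a)\le\tau(a)\le j<n$ implies $d(a,j)\ge R$. ∎

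Let $T_0(w)=\Pi(\tau_R)$. Having rank at least $R$ is a first-order property, so $T_0$ is definable. By Lemmas 4.2 and 2.5, $T_0$ is regular and $\mathcal F(T_0)=\mathrm{MSO}(G)$.

Next we show that every tall ladder of $T_0$ carries a large rank. We use the following observation. If $g\le y\le y'<j$, then
$$d(g,j)>d(g,j-1)\quad\Longrightarrow\quad r((0,y],(y',j])>r((0,y],(y',j-1]).\tag{5}$$
Indeed, on the rows $(0,g]$, some column of position $j$ is outside the span of the columns of $(g,j-1]$. This remains true when we add rows and remove earlier columns.

**Lemma 4.3.** If $(p_1,q_1]\Subset\dots\Subset(p_m,q_m]$ are phrases of $T_0(w)$, then
$$r((p_m,p_1],(q_1,q_m])\ \ge\ (m-3)/2-W-R .$$

*Proof.* Assume $m\ge4$. Write $\tau=\tau_R$ and $t=m-1$, so that $p_t>0$ and $q_t<n$. Put $j=\tau(q_t)$.

By (4), $\tau(p_i)<\tau(q_{i+1})\le\tau(p_{i+2})$ whenever $i+2\le t$. Also $\tau(p_2)\ge\tau(q_1)>q_1$, and $\tau(p_i)<j$ for $i<t$. So the times $\tau(p_i)$ with $i<t$ even are distinct, and they lie strictly between $q_1$ and $j$. There are at least $(m-3)/2$ of them.

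Each such time is smaller than $n$, so the depth of $p_i$ increases at that time. Applying (5) with $y=p_1$ and $y'=q_1$ gives
$$r((0,p_1],(q_1,j-1])\ge(m-3)/2 .$$
The columns after $q_t$ contribute at most $d(q_t,j-1)<R$ to this rank. On the remaining columns, the rows $(0,p_t]$ contribute at most $\mathrm{cut}((p_t,q_t])\le W$. What is left is a part of the block in the statement. ∎

The rank in Lemma 4.3 depends only on the factor of the outermost rung, so the bound also holds for virtual ladders. An interval that splits the ladder contains one of $(p_m,p_1]$ and $(q_1,q_m]$ and is disjoint from the other. Its cut is therefore at least this rank, which exceeds $W$ for large $m$. Hence $T_0$ is stable. By Theorem 3.3, **$\mathrm{MSO}(G)$ is closed under factors.**

### 4.3 A Local Structure

The structure $T_0$ need not be local. Rows far to the left of a gap may add a little to its depth and so move its time. We remove this effect by letting a factor take all its possible left contexts into account.

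A triple of gaps $x<z<j$ is a *certificate* if

- (C1) $r((x,z],(z,j])\ge R$, and
- (C2) for some $u\in\Sigma^*$, the copy of $z$ in the word $u\,w(x,j]$ has depth at least $R'$ at the end of that word.

Both conditions depend only on $w(x,j]$ and on the place of $z$ in it. Let $\tau(z)$ be the least $j$ that occurs in a certificate $(x,z,j)$, or $n$ if there is none. Put $T(w)=\Pi(\tau)$.

Condition (C1) gives $\tau_R\le\tau$. Taking $x=0$ and $u$ empty gives $\tau\le\tau_{R'}$. Condition (C2) is definable in $\mathrm{MSO}(G)$ by closure under factors, using marks for $z$ and for the two ends of $w(x,j]$. So $T$ is definable. By Lemmas 4.2 and 2.5, $T$ is regular and $\mathcal F(T)=\mathrm{MSO}(G)$.

**Lemma 4.4.** The structure $T$ is local.

*Proof.* Put $D=R'+\nu+c$.

**Deep gaps have local times.** Suppose that $r((p,z],(z,q])\ge D$. We claim that $\tau(z)$ is the least $j$ that occurs in a certificate $(x,z,j)$ with $p\le x$ and $j\le q$. It follows that $\tau(z)-p$ is the same at all occurrences of $w(p,q]$.

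Let $j^*$ be least with $r((p,z],(z,j^*])\ge R'$. Then $(p,z,j^*)$ is a certificate. This rank is less than $R'+\nu$, so $r((p,z],(j^*,q])>c$.

Let $(x,z,j)$ be a certificate with $j\le j^*$ and $x<p$, and let $u$ be given by (C2). In the word $u\,w(x,q]$, apply Lemma 4.1 to the copies of $(p,z]$, $(z,j^*]$ and $(j^*,q]$. We get an interval of cut at most $c$ that contains $(z,j]$ and lies in $(p,q]$. So all rows of this word before gap $p$ together contribute at most $c$ to the rank on the columns $(z,j]$.

By (C2) it follows that $r((p,z],(z,j])\ge R'-c=R$. Thus $(p,z,j)$ satisfies (C1), and it satisfies (C2) with the left context $u\,w(x,p]$. This proves the claim.

**Tall ladders of $T$ are deep.** Consider the words in which the first positions of the rungs of one ladder of phrases of $T$ carry one mark, and their last positions carry another. This language is in $\mathcal F(T)=\mathcal F(T_0)$. Let a deterministic tree automaton with fewer than $s$ states recognize it over $T_0$.

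No phrase $N$ of $T_0(w)$ splits a ladder of $s$ phrases of $T(w)$. Otherwise, mark the $i$ innermost rungs, for $i=1,\dots,s$. Two different values of $i$ give the same state at $N$. Use one of them inside $N$ and the other outside. The automaton accepts, although the two marks now occur in different numbers.

It follows that every ladder $P_1\Subset\dots\Subset P_s$ of phrases of $T(w)$ admits a phrase $N$ of $T_0(w)$ with $P_1\subseteq N\subseteq P_s$. Take the least phrase $N$ of $T_0(w)$ containing $P_1$. If $N$ is not a leaf, its two children meet strictly inside $P_1$. If $N$ reached beyond $P_s$, one of these children would split the ladder.

Choose $m$ with $(m-3)/2-W-R\ge D$, and put $k=sm$. Let $P_1\Subset\dots\Subset P_k$ be phrases of $T(w)$, with $P_i=(p_i,q_i]$. Divide them into $m$ consecutive groups of $s$. We obtain a ladder of $m$ phrases of $T_0(w)$ between $P_1$ and $P_k$. By Lemma 4.3,
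$$r((p_k,p_1],(q_1,q_k])\ge D .$$

**Conclusion.** Let $P_0=(p_0,q_0]\Subset P_1$ be a further phrase of $T(w)$. Every gap $z$ with $p_0\le z\le q_0$ satisfies $r((p_k,z],(z,q_k])\ge D$. By the claim, the times of these gaps compare in the same way at every occurrence of $w(p_k,q_k]$. By (4), the copy of $P_0$ is a phrase at each such occurrence. ∎

### 4.4 The Characterization

We now drop the standing assumption and collect the results.

**Theorem 4.5.** For every context-free grammar $G$, the following are equivalent.

1. The languages of all nonterminals of $G$ belong to one closed family of CFLs.
2. Every language of $\mathrm{MSO}(G)$ is context-free.
3. There is $b$ such that every word has a parse of width at most $b$ for the table of $G$.
4. $\mathrm{MSO}(G)=\mathcal F(T)$ for a regular local structure $T$.

*Proof.* Conditions 1 and 2 are equivalent because $\mathrm{MSO}(G)$ is the least closed family containing the languages $L_A$. Condition 2 implies 3 by Lemma 4.2, and it implies 4 by Section 4.3. Condition 3 implies 2 by Lemma 2.5(a), on taking yields. Condition 4 implies 2 because $T$ is regular. ∎

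**Corollary 4.6.** A language is locally structured if and only if it has a grammar all of whose nonterminal languages belong to one closed family of CFLs.

*Proof.* Combine Theorems 3.3 and 4.5. ∎

In particular, no grammar of an inherently ambiguous language has this property. The corollary also limits the families that obtain Boolean closure from a fixed parser.

**Corollary 4.7.** Let $T$ be any regular structure. If $\mathcal F(T)$ is contained in a closed family of CFLs that is also closed under factors, then every language of $\mathcal F(T)$ is locally structured.

*Proof.* The last part of the proof of Theorem 3.3 obtains the nonterminal languages from members of $\mathcal F(T)$ by factors, intersections with regular languages, and relabelings. So they belong to the larger family. Apply Theorem 4.5 over the alphabet of the given language. ∎

The condition on all nonterminals cannot simply be dropped. Let $K'=\{\mathbf a^n\mathbf b\mathbf a^n\mid n\ge1\}$ and $K=\triangleright K'\triangleleft$. Take as basic intervals the occurrences of words of $K'$ inside factors of the form $\triangleright\mathbf a^*\mathbf b\mathbf a^*\triangleleft$. They give a regular structure on which the predicate $a_i\cdots a_j\in K$ is definable. So $K$ belongs to a closed family of CFLs.

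However, $K$ is not locally structured. If it were, closure under factors would put $K'$ in a closed family of CFLs. That family would contain
$$K'\mathbf b\mathbf a^+\cap\mathbf a^+\mathbf bK'=\{\mathbf a^n\mathbf b\mathbf a^n\mathbf b\mathbf a^n\mid n\ge1\},$$
which is not context-free.

## 5 Parsing and Model Checking Locally Structured Languages

Floyd designed OPLs for efficient parsing, and their closure properties were found later. We now show that efficient parsing follows from the closure properties.

**Theorem 5.1.** Every locally structured language is recognized in linear time on a random access machine.

*Proof.* By Corollary 4.6, the language has a grammar $G$ that satisfies the conditions of Theorem 4.5. It suffices to build $T_0(w)$ in linear time, and then to run a tree automaton on it.

Read $w$ from left to right. At time $j$, call an inner gap $z<j$ *pending* if $d(z,j-1)<R$, and *due* if moreover $d(z,j)\ge R$. The tree $T_0(w(0,j])$ is a right comb over the subtrees between consecutive pending gaps. We keep these subtrees on a stack. At each time $j<n$ we delete the due gaps from right to left, and at time $n$ we delete all pending gaps in that order.

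Fix a deterministic tree automaton that tests, on $T_0(w(0,j])$ with one gap $z$ marked, whether $d(z,j)\ge R$. Keep its state at each subtree on the stack. Being due is then a regular property of the sequence of these states with one mark, and we fix a deterministic word automaton for it. In each stack cell we store the state that this automaton reaches on the unmarked prefix, and the set of states that it reaches on that prefix with one mark.

Scan the stack from the top, maintaining the transition function of the scanned suffix. At each cell we learn in constant time whether the current gap is due, and whether some gap further left is due. So the scan can stop at the leftmost due gap, or at once if there is none. We then merge subtrees and recompute the scanned cells.

Apart from a constant per letter, the cost is a constant per scanned gap $y$. Either $y$ is deleted, or some due gap lies to its left. In the second case (5) gives $d(y,j)>d(y,j-1)$. This happens fewer than $R$ times before $y$ is deleted, so the total cost is linear. ∎

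**Effectiveness.** Theorem 4.5 does not assume that the closure operations are effective. They turn out to be so.

**Proposition 5.2.** There is a procedure that, given $G$, halts exactly when $G$ satisfies the conditions of Theorem 4.5. When it halts, it provides a regular structure $T$ with $\mathcal F(T)=\mathrm{MSO}(G)$, and an effective translation of sentences into tree automata over $T$.

*Proof.* For integers $s$ and $b$, let $\psi$ be the sentence of $\mathrm{MSO}(G)$ stating that $\Pi(\tau_s)$ has width at most $b$. Suppose that $wa$ is a shortest word on which $\psi$ fails. Attaching the letter $a$ to the parse of $w$ gives a parse of $wa$ of width at most $b+\nu$.

So $\psi$ is valid iff the automaton of Lemma 2.5(a), for $\neg\psi$ and $b+\nu$, accepts nothing. Try all pairs $(s,b)$. Success implies condition 3, and condition 2 implies success by Lemma 4.2. The rest is Lemma 2.5. ∎

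**Temporal logic.** By analogy with the matching next operator of OPTL, let $\bigcirc_A\varphi$ hold at $i$ iff $\varphi$ holds at some $j$ with $A(i,j)$. Linear temporal logic with these operators and with propositional quantifiers defines exactly $\mathrm{MSO}(G)$. Indeed, positions can be represented by propositions that hold once, and $A(i,j)$ becomes $\Diamond(i\wedge\bigcirc_A j)$. So Theorem 4.5 determines exactly when this logic can be translated into pushdown automata.

Without quantifiers, the translation has the same exponential size as the one for OPTL in [4]. The argument is that of Gastin and Kuske [11].

**Proposition 5.3.** Fix $G$ and $T$ as in condition 4 of Theorem 4.5. Fix finitely many temporal operators, each defined by a formula $\mu(i,X_1,\dots,X_l)$ of $\mathrm{MSO}(G)$. Every temporal formula $\varphi$ built from them has an equivalent tree automaton over $T$ with $2^{O(|\varphi|)}$ states. A system given by a tree automaton $\mathcal S$ over $T$ can be checked against $\varphi$ in time $|\mathcal S|^{O(1)}\,2^{O(|\varphi|)}$.

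*Proof.* Treat the Boolean connectives as operators too. For each operator fix an automaton for $\forall i\,(i\in X\leftrightarrow\mu(i,X_1,\dots,X_l))$. The automaton for $\varphi$ guesses the set of true subformulas at each leaf. It runs one of the fixed automata for each subformula, and checks that $\varphi$ is guessed at the first leaf.

For model checking, intersect the automaton for $\neg\varphi$ with $\mathcal S$ and with the automaton for the trees of $T$, and test emptiness. ∎

## 6 Conclusions

We proved that the monadic logic of a grammar stays within the context-free languages exactly when it is the logic of a regular local structure. The locality principle that [4] observes in OPLs is therefore necessary, once context is measured in phrases. Unambiguity, linear-time recognition and closure under factors follow from the same hypothesis. Determinism does not.

Some questions remain open. Our hypothesis concerns all nonterminals of a grammar, and we do not know whether every member of a closed family of CFLs that is also closed under factors must be locally structured. We have treated only finite words and linear-time specifications; infinite words and branching time need separate arguments. Finally, our constants come from the pumping lemma and from MSO translations. A practical tool would need a notation for local structures as concise as a precedence matrix.
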